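# A SHORT CONVERGENCE PROOF FOR A MULTI-INERTIAL FORWARD-BACKWARD-FORWARD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Inkrong and Cholamjiak for their multi-inertial, self-adaptive forward-backward-forward method. The method seeks a zero, assumed to exist, of the sum of a Lipschitz monotone operator and a maximal monotone operator. The inertial coefficients and stepsize increments are summable, and the relaxation parameters lie in $(0,1]$ and stay away from $0$. A running maximum controls all the inertial terms. One algebraic identity gives the descent estimate and also shows that weak cluster points are solutions. No convergence lemma is quoted, and maximal monotonicity of the sum is not used.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Forward-backward-forward algorithm, monotone inclusion, multi-inertial extrapolation, weak convergence.

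## 1. Introduction

We work in a real Hilbert space $\mathcal H$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\rightharpoonup$ for weak convergence. A map $\mathcal F:\mathcal H\to\mathcal H$ is *$\mathcal L$-Lipschitz continuous*, where $\mathcal L>0$, when $\|\mathcal Fu-\mathcal Fv\|\le\mathcal L\|u-v\|$ for all $u,v$. An operator $\mathcal G:\mathcal H\to2^{\mathcal H}$ is *monotone* when $\langle x-y,u-v\rangle\ge0$ for all $x\in\mathcal Gu$ and $y\in\mathcal Gv$. It is *maximal monotone* when, in addition, it has no proper monotone extension. In that case Minty's theorem [13] states that the resolvent
$$\mathcal J^{\mathcal G}_\lambda=(I+\lambda\mathcal G)^{-1}$$
is single-valued and defined on all of $\mathcal H$ for every $\lambda>0$.

Our subject is the variational inclusion problem
$$\text{find } u\in\mathcal H \text{ with } 0\in(\mathcal F+\mathcal G)u. \tag{1.1}$$
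The standing assumptions are that $\mathcal F$ is monotone and $\mathcal L$-Lipschitz continuous, that $\mathcal G$ is maximal monotone, and that the solution set $\Omega$ is nonempty. In particular, $\mathcal F+\mathcal G$ is monotone.

Under these assumptions the forward-backward iteration $u_{k+1}=\mathcal J^{\mathcal G}_\lambda(u_k-\lambda\mathcal Fu_k)$ can diverge. Tseng [18] restored weak convergence, for $0<\lambda<1/\mathcal L$, with the forward-backward-forward (FBF) iteration
$$w_k=\mathcal J^{\mathcal G}_\lambda(u_k-\lambda\mathcal Fu_k),\qquad u_{k+1}=w_k+\lambda(\mathcal Fu_k-\mathcal Fw_k). \tag{1.2}$$
Inertial extrapolation goes back to Polyak [16], and a multi-step form of it is studied in [11]. Boţ, Sedlmayer and Vuong [2] combined (1.2) with one inertial term, relaxation and an adaptive stepsize.

Inkrong and Cholamjiak [9, Theorem 2.2] proved a product bound and weak convergence for a relaxed FBF method with any finite number of summable inertial terms. Their proof, the only one of that theorem known to us, relies on five outside results:

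- a growth lemma for multi-step recurrences [8];
- a convergence lemma for real sequences [15];
- a stepsize lemma [12];
- Opial's lemma [14];
- the maximal monotonicity of $\mathcal F+\mathcal G$ (see [3]).

Another route is to regard inertia as a perturbation, as in [7], and to invoke a theorem on summable errors such as [6, Theorem 2.1]. One must then still prove the descent estimate, bound the iterates and identify their cluster points. For this last step, both [2] and the brief recent treatment of (1.2) in [10] also use maximality of the sum.

The aim of this paper is to prove the whole theorem of [9] directly. Apart from Minty's theorem, which makes the algorithm well defined, we assume only basic Hilbert space facts, such as the existence of weak cluster points of a bounded sequence. There are three simplifications.

1. A running maximum gives both the product bound and the convergence of the distances to a solution.
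2. The triangle inequality used for that bound also squeezes the residual to zero, so the second, squared estimate of the inertial step in [9] is not needed.
3. One FBF step taken from a weak cluster point shows that this point is a solution. This reuses the identity behind the descent estimate and removes the sum theorem from the proof.

The outline is still the classical one of Fejér and Opial, and several ingredients are borrowed. The descent estimate is Tseng's [18], written with the residual used in [17] and [2]. The stepsize argument is that of [12]. Adding the tail of a series to obtain a monotone sequence is a standard quasi-Fejér device [5], and the final uniqueness argument is Opial's [14]. The third simplification adapts the easy half of Minty's theorem, with $I-\lambda\mathcal F$ in place of $I$; resolvents with general kernels are studied in [1, 4]. Our contribution is the shorter proof obtained by arranging these ideas as above.

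Two elementary lemmas are needed.

**Lemma 1.1.** *Let $\{a_k\}$ and $\{t_k\}$ be nonnegative sequences with $\sum_k t_k<\infty$. Let $1\le m\le n$ and put $M_k=\max_{m\le i\le k}a_i$. If*
$$a_{k+1}\le a_k+t_kM_k\qquad(k\ge n),$$
*then $M_{k+1}\le M_n\prod_{j=n}^k(1+t_j)$ for $k\ge n$, and $\{a_k\}$ converges.*

*Proof.* The hypothesis gives $M_{k+1}\le(1+t_k)M_k$, and the product bound follows. Hence $M_k\le C:=M_n\exp(\sum_jt_j)$. For $k\ge n$, the nonnegative sequence $a_k+C\sum_{j\ge k}t_j$ is therefore nonincreasing. It converges, and its second term tends to $0$. $\square$

**Lemma 1.2.** *For $u\in\mathcal H$ and $\lambda>0$, put*
$$w=\mathcal J^{\mathcal G}_\lambda(u-\lambda\mathcal Fu),\qquad r=u-w-\lambda(\mathcal Fu-\mathcal Fw).$$
*Then $r/\lambda\in(\mathcal F+\mathcal G)w$ and*
$$2\langle r,u-w\rangle-\|r\|^2=\|u-w\|^2-\lambda^2\|\mathcal Fu-\mathcal Fw\|^2. \tag{1.3}$$

*Proof.* For the inclusion, add $\lambda\mathcal Fw$ to both sides of $u-\lambda\mathcal Fu-w\in\lambda\mathcal Gw$. For (1.3), take squared norms in $(u-w)-r=\lambda(\mathcal Fu-\mathcal Fw)$. $\square$

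## 2. Algorithms and convergence analysis

The following scheme is [9, Algorithm 2.1], except that we also admit $\beta_k=1$.

**Algorithm 2.1.** The data are $b\in\mathbb N$, $\mu\in(0,1)$, $\lambda_1>0$, points $y_{1-b},\dots,y_0,u_1\in\mathcal H$, and numbers $\beta_k\in(0,1]$, $d_k\ge0$ and $\theta_{s,k}\ge0$ for $k\ge1$ and $1\le s\le b$. For $k=1,2,\dots$, perform three steps.

**Step 1.** Put
$$w_k=\mathcal J^{\mathcal G}_{\lambda_k}(u_k-\lambda_k\mathcal Fu_k),$$
and terminate if $w_k=u_k$.

**Step 2.** Put
$$y_k=(1-\beta_k)u_k+\beta_k\big(w_k+\lambda_k(\mathcal Fu_k-\mathcal Fw_k)\big),$$
$$\lambda_{k+1}=\begin{cases}\min\left\{\dfrac{\mu\|u_k-w_k\|}{\|\mathcal Fu_k-\mathcal Fw_k\|},\ \lambda_k+d_k\right\}&\text{if }\mathcal Fu_k\ne\mathcal Fw_k,\\[2mm] \lambda_k+d_k&\text{otherwise.}\end{cases}$$

**Step 3.** Put
$$u_{k+1}=y_k+\sum_{s=1}^b\theta_{s,k}(y_{k-s+1}-y_{k-s}).$$

Write $r_k=u_k-w_k-\lambda_k(\mathcal Fu_k-\mathcal Fw_k)$. By Step 2 and Lemma 1.2,
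$$y_k=u_k-\beta_kr_k,\qquad r_k/\lambda_k\in(\mathcal F+\mathcal G)w_k. \tag{2.1}$$
If the algorithm terminates, then $w_k=u_k$ and $r_k=0$, so $u_k\in\Omega$. From now on we consider an infinite run.

**Lemma 2.1.** *Suppose that $\sum_kd_k<\infty$ and $\liminf_k\beta_k>0$. Then $\inf_k\lambda_k>0$, and there are $c>0$ and $m\ge1$ such that*
$$\beta_k\big(\|u_k-w_k\|^2-\lambda_k^2\|\mathcal Fu_k-\mathcal Fw_k\|^2\big)\ge c\|u_k-w_k\|^2\qquad(k\ge m). \tag{2.2}$$

*Proof.* The quotient in Step 2 is at least $\mu/\mathcal L$, so $\lambda_k\ge\min\{\lambda_1,\mu/\mathcal L\}$ by induction. Since $\lambda_k+\sum_{j\ge k}d_j$ is nonincreasing, $\{\lambda_k\}$ has a positive limit.

Step 2 also gives $\lambda_{k+1}\|\mathcal Fu_k-\mathcal Fw_k\|\le\mu\|u_k-w_k\|$. The left side of (2.2) is thus at least $\beta_k(1-\mu^2\lambda_k^2/\lambda_{k+1}^2)\|u_k-w_k\|^2$. The coefficient here has lower limit $(1-\mu^2)\liminf_k\beta_k>0$. $\square$

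**Theorem 2.2.** *Let $\mathcal F$ be monotone and $\mathcal L$-Lipschitz continuous, let $\mathcal G$ be maximal monotone, and let $\Omega\neq\emptyset$. Let $\{u_k\}$ be produced by Algorithm 2.1 with*
$$\sum_{k=1}^\infty\theta_{s,k}<\infty\quad(1\le s\le b),\qquad\sum_{k=1}^\infty d_k<\infty,\qquad\liminf_{k\to\infty}\beta_k>0.$$

(i) *There is $k_0>b$ such that, for all $z^*\in\Omega$ and $k\ge k_0$,*
$$\|u_{k+1}-z^*\|\le\mathcal M\prod_{j=k_0}^k(1+2\theta_{1,j}+\dots+2\theta_{b,j}),\qquad\text{where }\ \mathcal M=\max_{k_0-b\le i\le k_0}\|u_i-z^*\|.$$

(ii) *There is $p\in\Omega$ such that $u_k\rightharpoonup p$.*

*Proof.* (i) Take $c$ and $m$ from Lemma 2.1 and set $k_0=m+b$. Fix $z^*\in\Omega$ and write
$$a_k=\|u_k-z^*\|,\qquad M_k=\max_{m\le i\le k}a_i,\qquad t_k=2\sum_{s=1}^b\theta_{s,k}.$$
By (2.1) and the monotonicity of $\mathcal F+\mathcal G$, we have $\langle r_k,w_k-z^*\rangle\ge0$. Using this and $\beta_k^2\le\beta_k$, and then (1.3) and (2.2), we obtain for $k\ge m$
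$$\begin{aligned}\|y_k-z^*\|^2&=a_k^2-2\beta_k\langle r_k,u_k-z^*\rangle+\beta_k^2\|r_k\|^2\\&\le a_k^2-\beta_k\big(2\langle r_k,u_k-w_k\rangle-\|r_k\|^2\big)\\&\le a_k^2-c\|u_k-w_k\|^2.\end{aligned} \tag{2.3}$$
For $k\ge k_0$, the points $y_{k-b},\dots,y_k$ therefore lie within $M_k$ of $z^*$, and so within $2M_k$ of one another. Step 3 now gives
$$a_{k+1}-t_kM_k\le\|y_k-z^*\|\le a_k\qquad(k\ge k_0). \tag{2.4}$$
Since $M_{k_0}=\mathcal M$, Lemma 1.1 with $n=k_0$ proves (i). It also shows that $\|u_k-z^*\|$ converges for every $z^*\in\Omega$. In particular, $\{u_k\}$ is bounded.

(ii) As $t_kM_k\to0$, the outer terms of (2.4) have the same limit, so the middle term has that limit too. Hence $u_k-w_k\to0$ by (2.3). Since $\inf_k\lambda_k>0$,
$$\|r_k/\lambda_k\|\le(1/\lambda_k+\mathcal L)\|u_k-w_k\|\to0.$$

Let $p$ be a weak cluster point of $\{u_k\}$, say $u_{k_i}\rightharpoonup p$. Then also $w_{k_i}\rightharpoonup p$. Let $w$ and $r$ be the vectors of Lemma 1.2 for $u=p$ and $\lambda=1/(2\mathcal L)$. The monotonicity of $\mathcal F+\mathcal G$ gives
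$$\langle r/\lambda-r_{k_i}/\lambda_{k_i},\,w-w_{k_i}\rangle\ge0.$$
The first argument converges in norm and the second weakly, so $\langle r,p-w\rangle\le0$. By (1.3),
$$\|r\|^2+\tfrac34\|p-w\|^2\le2\langle r,p-w\rangle\le0.$$
Thus $r=0$ and $w=p$, and the inclusion $r/\lambda\in(\mathcal F+\mathcal G)w$ says that $p\in\Omega$.

Finally, let $p$ and $q$ be weak cluster points. Both lie in $\Omega$, so the sequence
$$\|u_k-p\|^2-\|u_k-q\|^2=2\langle u_k,q-p\rangle+\|p\|^2-\|q\|^2$$
converges. Its limit is $-\|p-q\|^2$ along a subsequence tending weakly to $p$, and $\|p-q\|^2$ along one tending weakly to $q$. Hence $p=q$. The bounded sequence $\{u_k\}$ has exactly one weak cluster point, and so converges weakly to it. $\square$

**Remark 2.3.** Theorem 2.2 contains [9, Theorem 2.2]. The product there starts at $j=1$, and that bound follows from (i) because every factor is at least $1$. The assumption $\Omega\ne\emptyset$ is implicit in [9] and is necessary for (ii). The condition $\limsup_k\beta_k<1$ imposed in [9] is not needed.

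## 3. Image deblurring

The application in [9] recovers an image from an observation $f\in\mathbb R^N$, with blurring matrix $\mathcal K\in\mathbb R^{N\times N}$, by solving
$$\min_{x\in\mathbb R^N}\ \tfrac12\|\mathcal Kx-f\|_2^2+\rho\|x\|_1,\qquad\rho>0. \tag{3.1}$$
We report no new experiments and only record what the theorem gives for this model.

**Corollary 3.1.** *Let $\mathcal Fx=\mathcal K^T(\mathcal Kx-f)$ and $\mathcal G=\partial(\rho\|\cdot\|_1)$, and let the parameters be as in Theorem 2.2. Then Algorithm 2.1 either terminates at a minimizer of (3.1) or converges in norm to one.*

*Proof.* The map $\mathcal F$ is monotone and Lipschitz continuous, and $\mathcal G$ is maximal monotone as the subdifferential of a continuous convex function. The set $\Omega$ consists of the minimizers of (3.1), which exist because the objective is continuous and coercive. Theorem 2.2 applies, and weak convergence in $\mathbb R^N$ is norm convergence. $\square$

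The experiments in [9] use $d_k=0.01k/(k+1)$. This sequence is not summable, so neither the original theorem nor ours covers it. Setting $d_k=0$ for $k>1000$ restores the hypothesis and leaves the 1000 reported iterations unchanged.

## 4. Conclusion

Both parts of the convergence theorem in [9] follow from a running maximum and the identity (1.3). Applied at the iterates, the identity gives descent. Applied at a weak cluster point, it shows that the point solves (1.1), without maximality of $\mathcal F+\mathcal G$. The summable inertial terms enter only through (2.4), and the same proof covers the unrelaxed method $\beta_k=1$.
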